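# Exact Distributed Support Vector Machines in a Nearly Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a network can compute the centralized soft-margin support vector machine exactly, within a number of rounds that depends neither on the numerical values of the data nor on the penalty parameter. Let $J$ nodes on a graph of diameter $D$ hold $N$ examples in $p$ dimensions. A randomized algorithm with one-hop messages of $p+2$ scalars delivers the exact classifier to all nodes, with high probability, after $JD\cdot\mathrm{poly}(p,\log N)$ rounds. This replaces the asymptotic guarantee of Forero, Cano and Giannakis by a finite one, with no separability, nondegeneracy or conditioning assumption. A lower bound for arbitrary protocols shows that the factor $JD$ cannot be improved on any network whose mean distance is comparable to its diameter. Both results concern communication, and local computation is not restricted.

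**Keywords:** support vector machine, distributed optimization, finite termination, random sampling, communication complexity

## 1. Introduction

When training data are spread over sensors, hospitals or agencies, communication is often the scarce resource. Forero et al. (2010) showed that a support vector machine (SVM) can be trained in this setting with short messages between neighbors. Their Proposition 1 states that the iterates of MoM-DSVM, an instance of the alternating direction method of multipliers, tend to the centralized classifier. It does not say when, or whether, that classifier is reached.

Later work on *iterative* methods supplied rates. The alternating direction method has an ergodic $O(1/t)$ rate (He and Yuan, 2012). On piecewise linear-quadratic problems it has a linear rate with data-dependent constants (Yang and Han, 2016). Optimal decentralized methods for nonsmooth costs need polynomially many rounds in $1/\epsilon$ to reach accuracy $\epsilon$ (Scaman et al., 2018), and the recent hard-margin solver of Karmarkar et al. (2026) needs polynomially many matrix-vector products. Chen et al. (2025) obtain linear convergence by smoothing the loss, which changes the classifier. Cutting-plane schemes depend on $\log(1/\epsilon)$ (Vempala et al., 2020; Ghadiri et al., 2024). To make such schemes exact, one lets the number of iterations grow with the bit length of the data or with a condition number (Dadush et al., 2022).

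A second family of methods is *combinatorial*. The reweighting algorithm of Clarkson (1995), its distributed version by Assadi et al. (2019), and constraints consensus (Notarstefano and Bullo, 2011) are exact. They rely on a few examples determining the solution, as happens for the hard margin. With a soft margin every margin violator matters, and the cost of sampling examples grows with their number (Balcázar et al., 2001). Prune-and-search methods are exponential in $p$ (Megiddo and Tamir, 1993; Chan and Chen, 2007).

The closest result is Theorem 2 of Assadi et al. (2019). It can be applied to the soft margin by introducing one variable per node and one constraint per linear piece of each local loss. Its guarantee is then of order $J^3$ constraints passing through a coordinator.

The algorithm developed here, called exact distributed SVM (E-DSVM), has the following properties.

- **Exact solution in finite time.** With high probability, all nodes output the same minimizer of the centralized cost.
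- **No dependence on conditioning.** The round bound involves only $J$, $D$, $p$, $\log N$ and the failure probability. It holds for arbitrary real data and any number of support vectors.
- **Fixed-size one-hop messages.** A message has $p+2$ scalars, against $p+1$ for MoM-DSVM.
- **Optimal dependence on the network.** The bound is linear in $JD$. A lower bound matches this on complete graphs, stars, rings, paths and grids.

These properties have a price in local computation and robustness, which is stated in Remark 1.

Section 2 fixes the model, Section 3 presents the algorithm and the main theorem, and Section 4 gives the lower bound. Section 5 concludes, and the appendices contain the proofs.

Vectors are in bold face, $\|\cdot\|$ is the Euclidean norm, $(x)_+:=\max\{0,x\}$, and $\mathrm{KL}$ is relative entropy in nats. An *$L$-bit number* is a multiple of $2^{-L}$ of modulus at most $2^L$.

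## 2. Preliminaries and Problem Statement

The network is a connected undirected graph $\mathcal G$ with nodes $1,\ldots,J$, $J\ge2$, and diameter $D$. Node $j$ holds $N_j\ge1$ examples $(\mathbf x_{jn},y_{jn})\in\mathbb R^p\times\{-1,1\}$, and $N:=\sum_jN_j$. With $\mathbf v:=[\mathbf w^T,b]^T$ and $C>0$, the centralized SVM minimizes

$$F(\mathbf v):=\tfrac12\|\mathbf w\|^2+f(\mathbf v),\qquad f:=\sum_{j=1}^Jf_j,\qquad f_j(\mathbf v):=C\sum_{n=1}^{N_j}\big(1-y_{jn}(\mathbf w^T\mathbf x_{jn}+b)\big)_+ .\tag{1}$$

A feasible convex quadratic program that is bounded below attains its minimum. Hence (1) has a minimizer $\mathbf v^*$, with value $F^*$. The part $\mathbf w^*$ is unique by strict convexity.

In one *round*, every node may broadcast one message to its neighbors. Nodes know $J$, $C$ and their own labels. In $O(J)$ rounds they can build a breadth-first spanning tree by flooding, and learn $N$.

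A *sweep* combines one item per node on the way up the tree and returns the result to all nodes. Two kinds of sweep are used. The first adds the items. The second selects one item with probability proportional to given weights. For this, once subtree weights have been added up, each node chooses proportionally among its own item and those forwarded by its children. By pipelining, $m$ sweeps that do not depend on each other take $O(D+m)$ rounds.

The $N_j$ margin hyperplanes of node $j$ cut $\mathbb R^{p+1}$ into at most $\sum_{i\le p+1}\binom{N_j}{i}$ open cells, and $f_j$ is affine on each. Let $\mathcal L_j$ be the set of these affine functions, called *pieces*. Then

$$f_j=\max_{\ell\in\mathcal L_j}\ell,\qquad |\mathcal L_j|\le(N_j+1)^{p+1}.\tag{2}$$

An affine function of $\mathbf v$ is described by $\nu:=p+2$ scalars.

For a choice of pieces $\boldsymbol\ell=(\ell_1,\ldots,\ell_J)$, the sum $\bar\ell:=\sum_j\ell_j\le f$ is called a *cut*. These are the aggregated cuts used for centralized training by Joachims (2006). Their *deficits* at $\mathbf v$ are

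$$d_j:=f_j(\mathbf v)-\ell_j(\mathbf v)\ge0,\qquad d(\boldsymbol\ell,\mathbf v):=\sum_jd_j=f(\mathbf v)-\bar\ell(\mathbf v).$$

## 3. Exact Distributed Linear Support Vector Machine

Each node keeps a private distribution $\mu_j$ on $\mathcal L_j$. Let $\mu:=\mu_1\times\cdots\times\mu_J$, so that one sweep draws a cut from $\mu$. The algorithm moves $\mu$ toward the following unknown target.

**Lemma 1** *There is a distribution $\pi$ on $\prod_j\mathcal L_j$ such that $\mathbb E_\pi\, d(\boldsymbol\ell,\mathbf v)\le F(\mathbf v)-F^*$ for all $\mathbf v$.*

**Proof** See Appendix A. ■

The plan is to decrease $\mathrm{KL}(\pi\|\mu)$ by a fixed amount in every iteration that does not return an exact solution. This potential is familiar from multiplicative weights (Freund and Schapire, 1999). Here the decrease will depend neither on $J$ nor on how small the optimality gap has become.

### 3.1 Sampled Problems

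For a finite set $\mathcal A$ of affine functions, consider

$$\min_{\mathbf v,\sigma}\ \tfrac12\|\mathbf w\|^2+\sigma\qquad\text{s.t.}\quad\sigma\ge0,\quad\sigma\ge\psi(\mathbf v)\ \ \forall\psi\in\mathcal A.\tag{3}$$

Its minimizers share $(\mathbf w,\sigma)$, and their values of $b$ form a closed interval. Let $\mathrm{sol}(\mathcal A)$ be the unique minimizer with least $|b|$. A pair $(\mathbf v,\sigma)$ *violates* a set of affine functions if $\psi(\mathbf v)>\sigma$ for some member $\psi$. The next lemma is standard (Clarkson, 1995; Gärtner and Welzl, 2001; Calafiore and Campi, 2005).

**Lemma 2** *(a) Every $\mathcal A$ has a subset $\mathcal B$ with $|\mathcal B|\le\nu$ and $\mathrm{sol}(\mathcal B)=\mathrm{sol}(\mathcal A)$.*

*(b) If $\mathcal A_0$ is fixed and $\mathcal A_1,\ldots,\mathcal A_{m+1}$ are i.i.d. finite sets, then $\mathrm{sol}(\mathcal A_0\cup\cdots\cup\mathcal A_m)$ violates $\mathcal A_{m+1}$ with probability at most $\nu/(m+1)$.*

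**Proof** See Appendix A. ■

Random cuts alone give no margin by which $\pi$ outperforms $\mu$. To create one, some cuts are extrapolated at one node at a time. Set

$$K:=160\nu,\qquad m_1:=40\nu,\qquad m_2:=96K\nu .$$

Draw $\boldsymbol\ell\sim\mu$. Independently, let each node draw $\tau_j\in\{1,\ldots,2J\}$ with $\Pr(\tau_j\ge i)=1/i$ for $1\le i\le 2J$. The resulting *bundle* is

$$\Big\{\bar\ell+\frac{\tau_j}{K}(\ell'-\ell_j)\ :\ 1\le j\le J,\ \ell'\in\mathcal L_j\Big\}.$$

By (2), its maximum at $\mathbf v$ equals

$$f(\mathbf v)-d(\boldsymbol\ell,\mathbf v)+\frac1K\max_j\tau_jd_j .\tag{4}$$

A bundle may exceed $f$, because $\tau_j$ may exceed $K$. In return, the maximum in (4) estimates the sum of the deficits without losing a factor $J$. This use of heavy-tailed multipliers comes from precision sampling (Andoni et al., 2011).

**Lemma 3** *For fixed $d_1,\ldots,d_J\ge0$ with sum $d$,*

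$$\Pr\big(\max_j\tau_jd_j>Kd\big)\le1/K,\qquad\Pr\big(\max_j\tau_jd_j\ge d\big)\ge1/5 .$$

**Proof** See Appendix B. ■

### 3.2 Trials and the Main Iteration

A *trial* consists of three steps.

**Step 1 (draw).** Draw $m_2$ cuts and $m_1$ bundles, all independently. Sweeps make public the set $\mathcal A_0$ of cuts and the sum $\bar\ell$ underlying each bundle. A bundle member with index $j$ is known to node $j$. Let $\mathcal C$ be the list of all bundle members. Its length is at most $M:=m_1J(N+1)^{p+1}$.

**Step 2 (solve).** Apply Clarkson's reweighting. Give each member of $\mathcal C$ weight one, and repeat the following at most $i_{\max}:=\lceil3\nu\ln(8M)\rceil$ times.

- Publish $4\nu^2$ members drawn independently in proportion to their weights.
- Every node computes the solution $(\mathbf v,\sigma)$ for these members together with $\mathcal A_0$.
- If no member of $\mathcal C$ is violated, go to Step 3. Otherwise double the weights of the violated members.

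If the repetitions run out, the trial is rejected.

**Step 3 (test).** A sweep adds up one active piece per node, so that all nodes know

$$z:=\tfrac12\|\mathbf w\|^2+\sigma,\qquad g:=f(\mathbf v)-\sigma=F(\mathbf v)-z.$$

If $g\le0$, the trial is *accepted*. If $g>0$, node $j$ computes

$$Z_j:=\mathbb E_{\mu_j}\exp(-d_j/g)\le1,$$

and rounds $\max\{\ln Z_j,-2\}$ up to a multiple $\lambda_j$ of $1/(16KJ)$. The trial is then accepted if and only if

$$\sum_j\lambda_j\le-1-\frac1{16K}.\tag{5}$$

Call a trial *valid* if $z\le F^*$. The nodes can check acceptance, but not validity.

**Lemma 4** *Given the draws of Step 1, Step 2 returns $\mathrm{sol}(\mathcal A_0\cup\mathcal C)$ with probability at least $7/8$, and otherwise rejects.*

**Proof** See Appendix B. ■

**Proposition 1** *For every product distribution $\mu$, a trial is both valid and accepted with probability at least $1/8$.*

**Proof** See Appendix C. ■

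If any accepted trial is valid, then so is the accepted trial with least $z$. This leads to Algorithm 1. Given $\delta\in(0,1)$, set

$$H:=(p+1)J\ln(N+1),\qquad t_{\max}:=\lfloor16KH\rfloor+1,\qquad\Lambda:=\lceil8\ln(t_{\max}/\delta)\rceil .$$

---

**Algorithm 1** E-DSVM

**Require:** $\mu_j$ is uniform on $\mathcal L_j$ for every $j$.

**for** $t=1,\ldots,t_{\max}$ **do**

1. Run $\Lambda$ independent trials in parallel. If none is accepted, stop and report failure.
2. Take $\mathbf v$ and $g$ from the first accepted trial with least $z$.
3. If $g\le0$, output $\mathbf v$ and stop.
4. Every node $j$ multiplies $\mu_j(\ell)$ by $\exp\big(-[f_j(\mathbf v)-\ell(\mathbf v)]/g\big)/Z_j$ for all $\ell\in\mathcal L_j$.

**end for**

Report failure.

---

**Theorem 1** *For every connected network, all training sets and every $C>0$, Algorithm 1 uses messages of at most $p+2$ scalars and halts within*

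$$O\Big(Jp^4\log^2N\,\big[D+p^2\log(pN/\delta)\big]\Big)$$

*rounds, where the implied constant is absolute. With probability at least $1-\delta$, all nodes output the same exact minimizer of (1). If $C$ and the entries of the data are $L$-bit numbers, every message has $O(pL+p^2\log N)$ bits.*

**Proof** See Appendix D. ■

The last assertion shows that the bound is not obtained by packing a training set into the digits of a real number.

**Remark 1** *E-DSVM is a different algorithm from MoM-DSVM, and it does not keep all of that method's advantages. Node $j$ enumerates $\mathcal L_j$, whose size is polynomial in $N_j$ for fixed $p$ but exponential in $p$. Local arithmetic is exact, links are noiseless, and a spanning tree is needed, although its root does no more work than other nodes. Data enter the messages through sums and differences of local subgradients. Such a difference can involve a single example, so no formal privacy is claimed.*

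**Remark 2** *The proof uses only $f_j\ge0$ and a representation of the form (2). It therefore also covers support vector regression, and nonlinear SVMs with a finite-dimensional feature map, with $p$ equal to the dimension of that map.*

## 4. On the Optimality of the Number of Rounds

The factor $D$ in Theorem 1 is expected. The factor $J$ is less obvious, since Clarkson's method handles the hard margin without it. The next theorem shows that the product is necessary. Let $\bar D$ be the mean distance between two distinct nodes.

**Theorem 2** *Let $\mathcal G$ be any connected graph with $J\ge4$ nodes, and let $B\ge1$ be an integer. There is a family of instances of (1), with common $C$, $p$ and $N_j$ and with $L$-bit data, such that*

$$p=\lfloor\log_2J\rfloor+2,\qquad\log N=O\big(\log J\,\log(JB)\big),\qquad L=O\big(J^4\log(JB)\big),$$

*and the following holds. Consider any randomized $R$-round algorithm in which each node broadcasts $B$ bits per round. Suppose that on every instance of the family a designated node outputs $\hat{\mathbf w}$ with $\|\hat{\mathbf w}-\mathbf w^*\|\le1/10$, with probability at least $1/2$. Then $R\ge J\bar D/4$.*

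**Proof** See Appendix E. ■

No restriction is placed on local computation or on the content of messages, and randomness may be shared.

To compare the two theorems, take $B=J^5$. For large $J$ the messages of E-DSVM fit in $B$ bits, and Theorem 1 solves these instances in $JD\,\mathrm{polylog}(J)$ rounds. Whenever $\bar D=\Omega(D)$, the bounds agree up to polylogarithmic factors. The same conclusion holds for any larger fixed power $B$ of $J$.

The proof embeds pointer chasing (Nisan and Wigderson, 1993) in an SVM. Round lower bounds for other low-dimensional programs were proved by Guha and McGregor (2008) and Assadi et al. (2019). The difficulty here is to fit a chain through at least half of the nodes into $O(\log J)$ dimensions.

## 5. Conclusions

The centralized soft-margin SVM can be recovered exactly from fixed-size one-hop messages in $JD\cdot\mathrm{poly}(p,\log N)$ rounds, whatever the conditioning of the data. In general, order $J\bar D$ rounds are necessary. The constants and the powers of $p$ have not been optimized, and no practical speedup is claimed. It remains open whether $D$ can be replaced by $\bar D$ on every graph, and whether the same round bound is possible with local work polynomial in $p$.

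## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** We have $\mathbf 0\in\partial F(\mathbf v^*)$, and $\partial f_j(\mathbf v^*)$ is the convex hull of the gradients of the pieces active at $\mathbf v^*$. So there are distributions $\pi_j$ on these pieces such that, with $\pi:=\prod_j\pi_j$, the convex function $\frac12\|\mathbf w\|^2+\mathbb E_\pi\bar\ell(\mathbf v)$ has zero gradient and value $F^*$ at $\mathbf v^*$. It is therefore at least $F^*$ everywhere. Subtracting it from $F(\mathbf v)$ proves the claim.

**Lemma 2.** Order pairs $(\mathbf v,\sigma)\in\mathbb R^\nu$ lexicographically by $(\frac12\|\mathbf w\|^2+\sigma,\ |b|)$. The set $\mathcal K$ of pairs with $\sigma\ge0$ that strictly precede $\mathrm{sol}(\mathcal A)$ is convex. Its intersection with all the half-spaces $\{\sigma\ge\psi(\mathbf v)\}$, $\psi\in\mathcal A$, is empty. By Helly's theorem, at most $\nu+1$ of these sets already have empty intersection. One of them is $\mathcal K$, because the half-spaces always intersect. The others define $\mathcal B$, which proves (a).

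For (b), apply (a) to $\mathcal A_0\cup\cdots\cup\mathcal A_{m+1}$. The set $\mathcal B$ is covered by $\mathcal A_0$ and at most $\nu$ further sets. Deleting any other $\mathcal A_i$ leaves the solution unchanged, so the solution without $\mathcal A_i$ does not violate $\mathcal A_i$. Exchangeability gives the bound.

## Appendix B. Proofs of Lemmas 3 and 4

**Lemma 3.** Both claims are trivial if $d=0$, so let $d>0$. Since $\Pr(\tau_j>x)\le1/x$, the first probability is at most $\sum_jd_j/(Kd)=1/K$.

For the second claim, the indices with $d_j\ge d/(2J)$ carry at least half of $d$. For each of them,

$$\Pr(\tau_jd_j\ge d)=1/\lceil d/d_j\rceil\ge d_j/(2d).$$

By independence, the second probability is at least $1-e^{-1/4}>1/5$.

**Lemma 4.** A solution of a relaxation that violates no member of $\mathcal C$ is $\mathrm{sol}(\mathcal A_0\cup\mathcal C)$. It remains to bound the probability of rejection.

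Let $\mathcal B$ be given by Lemma 2(a) for $\mathcal A_0\cup\mathcal C$. A solution computed in Step 2 does not come after $\mathrm{sol}(\mathcal B)$ in the lexicographic order. If it satisfies $\mathcal B$, it therefore equals $\mathrm{sol}(\mathcal B)$, and Step 2 ends. Hence every unsuccessful repetition doubles the weight of a member of $\mathcal B$. After $i$ unsuccessful repetitions the total weight is at least $2^{i/\nu}$.

By Lemma 2(b), each repetition multiplies the total weight by at most $1+1/(4\nu)$ in conditional expectation. Freezing the weights once Step 2 ends, Markov's inequality bounds the probability of rejection by

$$Me^{i_{\max}/(4\nu)}\,2^{-i_{\max}/\nu}\le Me^{-i_{\max}/(3\nu)}\le1/8 .$$

## Appendix C. Proof of Proposition 1

Let $(\mathbf v,\sigma):=\mathrm{sol}(\mathcal A_0\cup\mathcal C)$, and define $z$ and $g$ from this pair.

*Validity.* The pair $(\mathbf v^*,f(\mathbf v^*))$ satisfies $\sigma\ge0$ and every cut. By (4) and Lemma 3, it violates a given bundle with probability at most $1/K$. If it violates none, then $z\le F^*$. Thus

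$$\Pr(z>F^*)\le m_1/K=1/4 .\tag{6}$$

*Acceptance.* For fixed $(\mathbf v,\sigma)$ with $g>0$, write $d=d(\boldsymbol\ell,\mathbf v)$ and define

$$q_0:=\mu\{d<g\},\qquad q_1:=\mu\{d\le(1+1/K)g\}.$$

Put $q_0=q_1=0$ when $g\le0$.

A fresh cut is violated exactly when $d<g$. Conditioning on the bundles and applying Lemma 2(b) to the cuts gives $\mathbb Eq_0\le\nu/m_2$.

Now let $g>0$, and consider a fresh bundle with $d\le(1+1/K)g$ and $\max_j\tau_jd_j\ge d$. Its value (4) is at least

$$f(\mathbf v)-(1-1/K)d\ \ge\ f(\mathbf v)-(1-1/K^2)g\ >\ \sigma .$$

By Lemma 3, a fresh bundle is therefore violated with probability at least $q_1/5$. Conditioning on the cuts and applying Lemma 2(b) to the bundles gives $\mathbb Eq_1\le5\nu/m_1$. Markov's inequality now yields

$$\Pr\Big(q_0>\frac1{24K}\Big)\le\frac14,\qquad\Pr\Big(q_1>\frac12\Big)\le\frac14 .\tag{7}$$

By (6), (7) and Lemma 4, with probability at least $1/8$ the following all hold: Step 2 succeeds, $z\le F^*$, $q_0\le1/(24K)$ and $q_1\le1/2$. On this event the trial is accepted if $g\le0$. If $g>0$, the product form of $\mu$ gives

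$$e\prod_jZ_j=\mathbb E_\mu\exp(1-d/g)\le eq_0+q_1+(1-q_1)e^{-1/K}\le\frac1{8K}+1-\frac1{4K},$$

where $1-e^{-1/K}\ge1/(2K)$ was used. Hence $\sum_j\ln Z_j\le-1-1/(8K)$.

If no $\ln Z_j$ is below $-2$, rounding adds at most $1/(16K)$ to this sum, so (5) holds. Otherwise some $\lambda_j$ equals $-2$ and the rest are nonpositive, so (5) holds again.

## Appendix D. Proof of Theorem 1

*Correctness.* Given the past, an iteration has no valid accepted trial with probability at most $(7/8)^\Lambda\le\delta/t_{\max}$. So with probability at least $1-\delta$, every executed iteration selects a valid accepted trial. Assume this from now on. Then in every iteration

$$F(\mathbf v)-F^*\le F(\mathbf v)-z=g.\tag{8}$$

If $g\le0$, the output is an exact minimizer. All nodes compute it from the same public data.

If $g>0$, the update replaces $\mu$ by $\mu'(\boldsymbol\ell)=\mu(\boldsymbol\ell)\exp(-d(\boldsymbol\ell,\mathbf v)/g)/\prod_jZ_j$. By Lemma 1, (8), (5) and $\ln Z_j\le\lambda_j$,

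$$\mathrm{KL}(\pi\|\mu')-\mathrm{KL}(\pi\|\mu)=\frac{\mathbb E_\pi\, d(\boldsymbol\ell,\mathbf v)}{g}+\sum_j\ln Z_j\le-\frac1{16K}.$$

Initially $\mathrm{KL}(\pi\|\mu)\le\sum_j\ln|\mathcal L_j|\le H$, and relative entropy is nonnegative. So there are at most $16KH<t_{\max}$ updates, and some iteration has $g\le0$.

*Rounds.* For one trial, Step 1 uses $O(p^2)$ sweeps that can be pipelined. Each repetition of Step 2 uses $O(p^2)$ such sweeps, plus $O(1)$ sweeps to add the weights and detect violations. Step 3 uses two sweeps. An iteration with $\Lambda$ parallel trials thus takes $O(i_{\max}(D+p^2\Lambda))$ rounds. The stated bound follows from

$$i_{\max}=O(p^2\log N),\qquad t_{\max}=O(Jp^2\log N),\qquad\Lambda=O(\log(pN/\delta)).$$

*Message length.* The point $\mathbf v$ is never transmitted. Apart from labels and counts, a message is one of the following:

- a sum of pieces or a bundle member, whose $p+2$ coefficients are rationals of $O(L+\log(pN))$ bits;
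- an integer weight of at most $M2^{i_{\max}}$, which has $O(p^2\log N)$ bits;
- a partial sum of the $\lambda_j$, which has $O(\log(pJ))$ bits.

## Appendix E. Proof of Theorem 2

Auxiliary symbols in this appendix are unrelated to those of Section 3. Let $k:=\lfloor\log_2J\rfloor$ and $T:=2^k\ge4$. Let $W$ be the least power of two with $W\ge1000J^6B$, and put

$$Q:=W^2,\qquad\Gamma:=Q^{T^3+1},\qquad\omega:=\Gamma^{-2}.$$

Write $[W]:=\{0,\ldots,W-1\}$ and $\mathcal Z:=\{0,1/\Gamma,\ldots,1-1/\Gamma\}$.

By averaging over a random ordering, there are distinct nodes $j_1,\ldots,j_T$ with

$$\sum_{s=1}^{T-2}\mathrm{dist}(j_s,j_{s+1})\ge(T-2)\bar D\ge J\bar D/4 .\tag{9}$$

Node $j_t$ is called *party $t$*.

### E.1 A Matrix of Low Rank

For $1\le t\le T$, let $I(t)\subseteq\{0,\ldots,k\}$ be the positions of the ones in the binary expansion of $t$, and let $c(t):=\min I(t)$. For $c\in I(t)$, the *prefix* $t_c$ is $t$ with the digits below position $c$ cleared. It is *proper* if $c>c(t)$.

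With $\mathbf e_0,\ldots,\mathbf e_k$ the unit vectors of $\mathbb R^{k+1}$, define

$$\mathbf a_t:=2W\sum_{c\in I(t)}Q^{t_c4^c}\mathbf e_c,\qquad\mathbf h_s:=\frac{1}{2W}Q^{8^{c(s)}-s4^{c(s)}}\mathbf e_{c(s)},\qquad G_{ts}:=\mathbf a_t^T\mathbf h_s .$$

If $c=c(s)\in I(t)$, then $G_{ts}=Q^{8^c+(t_c-s)4^c}$. Otherwise $G_{ts}=0$. Every $s$ falls in exactly one of three cases.

- **(G1)** If $s=t_c$ is a prefix of $t$, then $G_{ts}=Q^{8^c}$.
- **(G2)** If $s>t$, then $G_{ts}\le1/Q$. Indeed, if $c=c(s)\in I(t)$, then $s>t_c$ and both are odd multiples of $2^c$. So $s-t_c\ge2^{c+1}$, and the exponent is at most $-8^c$.
- **(G3)** If $t_c-2^c<s<t_c$ for some $c\in I(t)$, then $G_{ts}\le Q^{8^c-1}$, and $G_{ts}=0$ when $c=c(t)$. Indeed, $c(s)<c$ and $t-s<2^{c+1}$, so the exponent is at most $8^{c-1}+2^{c+1}4^{c-1}=5\cdot8^{c-1}$.

### E.2 The Random Tables

An *address for $t$* is a tuple $\lambda\in[W]^{I(t)}$. Its restriction $\lambda_{\ge c}$ to positions at least $c$ is an address for $t_c$. Party $t$ holds a table with two kinds of cells:

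- an *offset* $X_t(\alpha)\in\mathcal Z$ for every address $\alpha$ for every proper prefix of $t$;
- if $t<T$, a *pointer* $P_t(\lambda)\in[W]$ for every address $\lambda$ for $t$.

Let $\iota_1:=0$. Draw $\iota_2,\ldots,\iota_T$ uniformly from $[W]$ and $z_1,\ldots,z_T$ uniformly from $\mathcal Z\cap[0,1/2)$, all independently. These are the *hidden variables*. Put

$$\zeta_s:=2\iota_s+z_s,\qquad\lambda^t:=(\iota_{t_c})_{c\in I(t)},\qquad\varepsilon_{t,c}:=Q^{-8^c}\sum_{t_c-2^c<s<t_c}G_{ts}\zeta_s .$$

By (G3), $0\le\varepsilon_{t,c}\le2WT/Q\le1/4$. Note that $\varepsilon_{t,c}$ depends only on hidden variables with index below $t_c$.

*Stage $s$* plants the following values:

$$P_{s-1}(\lambda^{s-1}):=\iota_s\quad\text{if }s\ge2,$$

$$X_t(\lambda^s):=z_s+\lfloor\Gamma\varepsilon_{t,c(s)}\rfloor/\Gamma\quad\text{for every }t\text{ having }s\text{ as a proper prefix}.$$

All other cells are independent and uniform. Stage 1 plants nothing. Stage $s$ plants at most one cell per party, and none of party $s$. Each party has at most $k$ planted cells in total.

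### E.3 The Training Sets

For an address $\lambda$ for $t$, set $X_t(\lambda):=0$ and

$$\theta_t(\lambda):=\sum_{c\in I(t)}Q^{8^c}\big(2\lambda_c+X_t(\lambda_{\ge c})\big).$$

Let $\kappa_t:=Q^{8^{c(t)}}\ge Q$. Number the addresses for $t$ by $m=1,2,\ldots$ in lexicographic order, highest position first, and let $m_t$ be the number of $\lambda^t$. Then

$$\theta_t(m+1)-\theta_t(m)\ge2\kappa_t.\tag{10}$$

This is immediate if the two addresses first differ at position $c(t)$. If they first differ at $c>c(t)$, the difference is at least $Q^{8^c}(1-2Wk/Q)\ge2\kappa_t$.

Let $\mathbf u^\circ:=\sum_s\zeta_s\mathbf h_s$. Its entries lie in $[0,2]$. By (G1)–(G3) and the planted offsets, $\mathbf a_t^T\mathbf u^\circ-\theta_t(m_t)$ is the sum of three nonnegative terms: $\kappa_tz_t$, rounding errors of at most $k/Q$, and $\sum_{s>t}G_{ts}\zeta_s\le1/4$. Hence

$$0\le\mathbf a_t^T\mathbf u^\circ-\theta_t(m_t)\le\kappa_t.\tag{11}$$

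For $t<T$, the $m$-th address $\lambda$ for $t$ determines an address for $t+1$: keep the entries above position $c(t+1)$ and append $P_t(\lambda)$. Let $\mathrm{nx}_t(m)$ be its number. Put $\mathrm{nx}_t(0):=0$, $\mathrm{nx}_T:\equiv0$, $m_{T+1}:=0$ and $\mathbf a_{T+1}:=\mathbf 0$. Then $m_1=1$, and the planted pointers give $\mathrm{nx}_t(m_t)=m_{t+1}$.

Define $\phi_0(\mathbf u):=(1-\omega\mathbf a_1^T\mathbf u)_+$ and, for $1\le t\le T$,

$$\phi_t(\mathbf u):=\omega^t\sum_m\Big(\mathbf a_t^T\mathbf u-\theta_t(m)+2-\omega\big[\mathrm{nx}_t(m)-\mathrm{nx}_t(m-1)\big]\mathbf a_{t+1}^T\mathbf u\Big)_+ .$$

The function $\phi_t$ depends only on the table of party $t$.

Address numbers, the values $\theta_t(m)$ and the products $\mathbf a_t^T\mathbf u^\circ$ all lie in $[0,\Gamma]$. So at $\mathbf u^\circ$ the last term inside each hinge has modulus at most one. By (10) and (11), the argument of hinge $m$ is positive for $m\le m_t$ and negative for $m>m_t$. Therefore

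$$\nabla\phi_0(\mathbf u^\circ)=-\omega\mathbf a_1,\qquad\nabla\phi_t(\mathbf u^\circ)=\omega^tm_t\mathbf a_t-\omega^{t+1}m_{t+1}\mathbf a_{t+1}.$$

These gradients add up to zero. With $\phi:=\sum_{t=0}^T\phi_t$, it follows that $\phi(\mathbf u)-\phi(\mathbf u^\circ)$ is the sum of the amounts by which the hinges exceed their linearizations at $\mathbf u^\circ$.

The hinges of $\phi_T$ have arguments $2Q^{T^3}(Wu_k-i)+2$ for $i\in[W]$. Considering $i=\iota_T$ and $i=\iota_T+1$ gives

$$\iota_T\ne W-1\ \text{ and }\ |Wu_k-\iota_T|\ge2\quad\Longrightarrow\quad\phi(\mathbf u)-\phi(\mathbf u^\circ)\ge Q\omega^T.\tag{12}$$

Now write $\mathbf w=[\mathbf u^T,u']^T\in\mathbb R^{k+2}$. Let $N'$ be the number of hinges in $\phi$. Each has the form $(\boldsymbol\beta^T\mathbf u-\gamma)_+$ with $|\gamma|\le1$. Give its party the vector $\mathbf x=[-\boldsymbol\beta^T,1+\gamma]^T$, assigning $\phi_0$ to party 1. Then

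$$1-\mathbf x^T\mathbf w=\boldsymbol\beta^T\mathbf u-\gamma+(1+\gamma)(1-u').$$

Party 1 also receives $4N'$ copies of $[\mathbf 0^T,1]^T$ and $2N'$ copies of $[\mathbf 0^T,-1]^T$. Their terms $(1-\mathbf x^T\mathbf w)_+$ add up to at least $4N'+2N'|1-u'|$, with equality at $u'=1$. Every node that is not a party receives $\mathbf x=\mathbf 0$. Consequently, for a constant $c_0$,

$$\Psi(\mathbf w):=\sum_{\mathbf x}(1-\mathbf x^T\mathbf w)_+\ \ge\ \phi(\mathbf u)+c_0,\qquad\text{with equality if }u'=1 .$$

Each $\mathbf x$ yields the two examples $(\mathbf x,1)$ and $(-\mathbf x,-1)$, and we take $C:=\omega^{-T}$. The bounds on $p$, $N$ and $L$ follow from the definitions.

The cost (1) is convex and even in $b$, so $\mathbf w^*$ minimizes $\frac12\|\mathbf w\|^2+2C\Psi(\mathbf w)$. Comparison with $[\mathbf u^{\circ T},1]^T$, whose squared norm is at most $4k+5$, gives $\phi(\mathbf u^*)-\phi(\mathbf u^\circ)\le(k+2)\omega^T<Q\omega^T$. By (12),

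$$|u_k^*-\iota_T/W|<2/W\quad\text{unless }\iota_T=W-1 .\tag{13}$$

### E.4 Ordering the Messages

Suppose an algorithm as in the theorem has $R<J\bar D/4$, so that $R\le J^2$. Fix its random choices so that it succeeds with probability at least $1/2$ on the random instance above. Extend its message functions arbitrarily wherever they are undefined.

In an extra round $R+1$, let the designated node broadcast its estimate of $u_k^*$, clipped to $[0,1]$ and rounded to the nearest multiple of $1/32$. This takes six bits. Call the outcome a *hit* if the broadcast number is within $1/8$ of $\iota_T/W$. By (13),

$$\Pr(\text{hit})\ge1/2-1/W.\tag{14}$$

Let $(j,r)$ denote the broadcast of node $j$ in round $r$, and let $\mathcal U_0$ be the set of all broadcasts. For $s\ge1$ put

$$r_s:=1+\sum_{s'<s}\mathrm{dist}(j_{s'},j_{s'+1}),\qquad\mathcal U_s:=\{(j,r)\in\mathcal U_0:\ r\ge r_s+\mathrm{dist}(j_s,j)\}.$$

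By the triangle inequality, these sets decrease with $s$. For the same reason, if $(i,r')\in\mathcal U_s$, then every later broadcast of $i$ or of a neighbor of $i$ is in $\mathcal U_s$. By (9), $\mathcal U_{T-1}$ is empty.

Call $\mathcal U_{s-1}\setminus\mathcal U_s$ *segment $s$*. List the broadcasts by segment, and by round within a segment. Every broadcast is then a function of its sender's input and of earlier broadcasts in the list. Moreover, *party $s$ is silent in segment $s$*, because $(j_s,r)\in\mathcal U_{s-1}$ and $(j_s,r)\in\mathcal U_s$ are both equivalent to $r\ge r_s$.

### E.5 A Simulation

Draw the hidden variables, and then run stage 1, segment 1, stage 2, …, segment $T-1$, stage $T$. For each party keep a set $\mathcal X_t$ of tables, initially all of them.

- For a broadcast of party $t$, draw the message that a uniform member of $\mathcal X_t$ would send. Keep only the tables that send it. Other nodes have fixed inputs and simply follow the algorithm.
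- To plant a value in a cell whose alphabet has size $A$, let $\rho$ be $A$ times the fraction of $\mathcal X_t$ that has this value. If $\rho<1/2$, *abort*. Otherwise keep only those tables.

Write $\widetilde\Pr$ and $\widetilde{\mathbb E}$ for probability and expectation in this process. The transcript is completed before $\iota_T$ is used, so

$$\widetilde\Pr(\text{hit, no abort})\le1/4+1/W.\tag{15}$$

Let $e^{-\Delta_t}$ be the fraction that $\mathcal X_t$ forms of all tables agreeing with the cells planted so far. A message multiplies $e^{-\Delta_t}$ by its probability, and a planting multiplies it by $\rho$.

In the real experiment, the tables are independent given the hidden variables, and each is uniform subject to its planted cells. The conditional probability of a completed transcript is therefore the final value of $\prod_te^{-\Delta_t}$. So every outcome $o$ without abort, consisting of the hidden variables and the transcript, satisfies

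$$\Pr(o)=\widetilde\Pr(o)\prod\rho\ \ge\ \widetilde\Pr(o)\Big(1-\sum(1-\rho)_+\Big),\tag{16}$$

where the product and the sum run over all plantings.

It remains to bound $\widetilde{\mathbb E}(1-\rho)_+$ for one planting, counted as zero if the planting is not reached. A $B$-bit message increases $\Delta_t$ by a nonnegative amount of mean at most $B\ln2$. A planting without abort increases it by at most $\ln2$. Thus at any fixed point of the process,

$$\widetilde{\mathbb E}\big[\Delta_t\,\mathbf 1_{\text{no abort so far}}\big]\le(J^2B+6+k)\ln2\le2J^2B.\tag{17}$$

Take any $W$ unplanted cells of party $t$, with their marginals under the uniform law on $\mathcal X_t$. By subadditivity of entropy, their relative entropies to the uniform law add up to at most $\Delta_t$. By the inequalities of Pinsker and Jensen, their mean total variation distance to the uniform law is at most $\sqrt{\Delta_t/(2W)}$. For a given cell and a uniformly chosen value, the mean of $(1-\rho)_+$ is exactly that cell's total variation distance. There are two kinds of planting.

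- *An offset at stage $s$.* Condition on the process before stage $s$. The index $\iota_s$ selects the cell uniformly among $W$ unplanted cells. Given the cell, $z_s$ gives each value probability at most $2/\Gamma$. The conditional mean of $(1-\rho)_+$ is thus at most $2\sqrt{\Delta_t/(2W)}$.
- *The pointer of party $s$ at stage $s+1$.* Again condition on the process before stage $s$. Neither stage $s$ nor segment $s$ changes $\mathcal X_s$. For $s\ge2$, the index $\iota_s$ selects the cell uniformly among $W$ unplanted cells, and the value $\iota_{s+1}$ is independent and uniform. The conditional mean is thus at most $\sqrt{\Delta_s/(2W)}$. For $s=1$, the set $\mathcal X_1$ is still complete and $\rho=1$.

There are at most $Tk\le J^2$ plantings. By (17) and Jensen's inequality,

$$\eta:=\widetilde{\mathbb E}\sum(1-\rho)_+\le2J^2\sqrt{J^2B/W}<0.064 .$$

An abort contributes more than $1/2$ to this sum, so $\widetilde\Pr(\text{abort})\le2\eta$. Summing (16) over the outcomes with no abort and no hit, and using (15), gives

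$$\Pr(\text{hit})\le1/4+1/W+3\eta<0.45 .$$

This contradicts (14) and proves Theorem 2.
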